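\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\hi}{\overline{\sigma}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Contraction Proof for Primal-Dual Gradient Dynamics in Distributed Model Predictive Control Under Corrected Step-Size Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the contraction inequality on which Su, Shi and Sun base their distributed model predictive control (DMPC) scheme. The setting is that of their proof: smooth strongly convex costs, coupling matrices of full row rank, and updates without projections. Completing the square in their metric in two ways gives an exact energy identity for one subsystem, with the neighbors' multipliers treated as inputs. Once a misprinted bound on the consensus step-size is corrected, their inequality follows in the same metric, for a larger set of step-sizes and with a better rate. Counterexamples show that the correction is needed, and that their rate does not hold for the coupled network in general. The same two squares prove exponential convergence on a connected undirected network, under tighter step-size bounds and with the algebraic connectivity replacing the node degree in the rate.
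\end{abstract}

\section{Introduction}

Model predictive control solves an optimization problem at every sampling instant, so the speed of the solver is part of the design. When several subsystems share a constraint, distributed model predictive control (DMPC) can dualize that constraint and let the subsystems agree on its multiplier \cite{wang}. Constraint tightening then allows the iteration to stop early \cite{wang,kohler}.

Su, Shi and Sun \cite{su} compute the multiplier by primal-dual gradient dynamics (PDGD) of Arrow--Hurwicz type \cite{arrow}. Their main result \cite[Theorem~1]{su} gives an explicit contraction metric, a rate and step-size bounds. Its proof expands a block matrix inequality, takes a Schur complement and estimates the resulting terms. The statement needs two repairs. One step-size bound is printed with the largest curvature where the proof uses the smallest. In addition, the proof omits the neighbors' terms, so its conclusion concerns a single subsystem. Section~V shows that the theorem fails without either repair.

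Contraction theory \cite{lohmiller} and metrics with a primal-dual cross term are established tools for such dynamics. In continuous time they are used in \cite{nguyen,qu}, and more recently in \cite{gokhale,centorrino}. In discrete time, linear convergence was proved in \cite{du} with a nonquadratic Lyapunov function and in \cite{su2} with another Schur complement computation. Rates are certified numerically in \cite{vanscoy}. In \cite[Appendix~D.1]{dirren}, strong monotonicity in a weighted norm gives a brief proof for a sufficiently small step-size.

The closest work, and the shortest earlier proof with explicit step-size ranges known to us, is that of Alghunaim and Sayed \cite{alghunaim}. They treat the alternating iteration by canceling cross terms, applying co-coercivity and rebalancing the weights of a diagonal Lyapunov function. They then reach the simultaneous iteration by a change of variable and a rerun of the argument with a negative penalty. One of our two squares contains their change of variable, and the other appears in \cite[Eq.~(10)]{nguyen}. Our observation is that, in the metric of \cite{su}, one PDGD step links the two, so that the energy decrease is a difference of squares. The contributions are as follows.

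\begin{enumerate}[(1)]
\item The subsystem contraction inequality of \cite{su}, with the misprint corrected, is deduced from one identity (Theorem~1). The metric is unchanged, the step-size condition is weaker, and the rate is the best possible in that metric.

\item The identity decides the inequality for all positive step-sizes (Corollary~1). Hence every case in which the printed inequality is true is covered.

\item The same argument proves exponential convergence of the coupled PDGD on a connected undirected graph (Theorem~2). This needs tighter step-size bounds, and the rate involves the algebraic connectivity.
\end{enumerate}

All results concern the unprojected iteration analyzed in \cite{su}, with smooth strongly convex costs and coupling matrices of full row rank. The stopping rule and the closed-loop analysis of \cite{su} are not treated.

Section~II collects the preliminaries and Section~III states the problem. The proofs are in Section~IV and the counterexamples in Section~V. Section~VI concludes.

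Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_M^2=y^\T My$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. The superscript $+$ marks the next iterate. Equation numbers quoted from other papers refer to their arXiv versions.

\section{Preliminaries}

\subsection{Graph Theory}

The $l\ge2$ subsystems are the nodes of a connected graph with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and degrees $d_i=\sum_j a_{ij}$. The Laplacian $L=\diag(d_i)-[a_{ij}]$ has eigenvalues $0=\nu_1<\nu_2\le\dots\le\nu_l$, and its kernel is spanned by the all-ones vector $\boldsymbol 1$.

Let either $h_i=\nu_l$ for all $i$, or $h_i=2d_i$ for all $i$. In both cases
\begin{equation}\label{graph}
L\le\diag(h_i),\qquad h_i\ge\nu_2 .
\end{equation}
This is clear for the first choice. For the second,
\[
s^\T Ls=\sum_{i<j}a_{ij}(s_i-s_j)^2\le2\sum_i d_is_i^2 .
\]
Taking for $s$ the $i$th unit vector minus $\boldsymbol 1/l$ gives Fiedler's bound \cite{fiedler}, $d_i=s^\T Ls\ge\nu_2(1-1/l)\ge\nu_2/2$.

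\subsection{Contraction Theory}

Suppose that the difference $y$ of two trajectories obeys $y^+=\Xi y$, where $\Xi$ may depend on the trajectories and on time.

\textit{Definition 1:} \cite{lohmiller,su} The dynamics are contracting with rate $\tau\in(0,1)$ in a constant metric $M>0$ if every such $\Xi$ satisfies $\Xi^\T M\Xi\le\tau^2M$.

In that case $\|y^k\|_M\le\tau^k\|y^0\|_M$ by induction.

\section{Problem Formulation}

Fix a sampling instant and eliminate the predicted states of the linear subsystems. The DMPC problem of \cite{su} becomes
\begin{equation}\label{dmpc}
\min_{u_i\in\mathcal U_i}\ \sum_{i=1}^l J_i(u_i)
\quad\text{s.t.}\quad\sum_{i=1}^l(G_iu_i-r_i)\le0 .
\end{equation}
Here $u_i$ is the predicted input sequence and $\mathcal U_i$ is its local constraint set. The constant vector $r_i$ accounts for the measured state and the tightened bound.

\textit{Assumption 1:} Each $J_i$ is twice continuously differentiable, and $m_JI\le\nabla^2J_i\le L_JI$ everywhere, with $m_J>0$.

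\textit{Assumption 2:} Each $G_i$ has full row rank, so that $\underline\zeta I\le G_iG_i^\T\le\overline\zeta I$ for some $\underline\zeta,\overline\zeta>0$.

\textit{Remark 1:} The rank condition in \cite{su} is written with $G_i^\T G_i$. The proof there uses it through the bound \eqref{range} below, which forces $G_i$ to have full row rank. The iteration in \cite[Eqs.~(31), (32)]{su} and its analysis involve neither $\mathcal U_i$ nor a projection onto nonnegative multipliers. We study the same iteration, and Remark~4 says when its limit solves \eqref{dmpc}.

\section{Main Results}

\subsection{The Dual Form}

Define the local dual function
\[
\Psi_i(\lambda)=\max_u\,\{-J_i(u)-\lambda^\T(G_iu-r_i)\}.
\]
The maximizer $u_i(\lambda)$ is the unique solution of $\nabla J_i(u)+G_i^\T\lambda=0$. It is differentiable by the implicit function theorem, and the chain rule gives $\nabla\Psi_i(\lambda)=r_i-G_iu_i(\lambda)$.

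Given $\lambda$ and $\lambda'$, let $H_i$ be the average of $\nabla^2J_i$ over the segment from $u_i(\lambda')$ to $u_i(\lambda)$, as in \cite{qu}. Subtracting the two stationarity conditions yields
\begin{subequations}\label{secant}
\begin{align}
u_i(\lambda)-u_i(\lambda')&=-H_i^{-1}G_i^\T(\lambda-\lambda'),\label{secant:u}\\
\nabla\Psi_i(\lambda)-\nabla\Psi_i(\lambda')&=\Theta_i(\lambda-\lambda'),\label{secant:psi}
\end{align}
\end{subequations}
where $\Theta_i=G_iH_i^{-1}G_i^\T$ is symmetric. Fix any constants $0<\lo\le\hi$ such that, for all $i$, $\lambda$ and $\lambda'$,
\begin{equation}\label{range}
\lo I\le\Theta_i\le\hi I .
\end{equation}
One may take $\lo=\underline\zeta/L_J$ and $\hi=\overline\zeta/m_J$. In particular, $\Psi_i$ is strongly convex.

\subsection{Primal-Dual Gradient Dynamics}

Subsystem $i$ stores a copy $\lambda_i$ of the multiplier and a consensus variable $\gamma_i$. With step-sizes $\alpha_i,\beta_i>0$, the PDGD reads
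\begin{subequations}\label{pdgd}
\begin{align}
\lambda_i^+&=\lambda_i-\alpha_i\nabla\Psi_i(\lambda_i)-\alpha_i\gamma_i,\\
\gamma_i^+&=\gamma_i+\beta_id_i\lambda_i-\beta_i\textstyle\sum_j a_{ij}\lambda_j .\label{pdgd:gamma}
\end{align}
\end{subequations}
Consider two trajectories of subsystem $i$ that receive the same signals $\lambda_j$, $j\ne i$. By \eqref{secant:psi}, their difference obeys $y^+=\Xi y$. This matrix and the metric of \cite{su} are
\begin{align}
\Xi&=\begin{bmatrix}I-\alpha_i\Theta_i&-\alpha_iI\\ \beta_id_iI&I\end{bmatrix},\label{Xi}\\
M&=\begin{bmatrix}\beta_id_iI&\alpha_i\beta_id_iI\\ \alpha_i\beta_id_iI&\alpha_iI\end{bmatrix}.\label{M}
\end{align}
The contraction inequality of \cite[Theorem~1]{su} is
\begin{equation}\label{goal}
\Xi^\T M\Xi\le(1-\rho\,\alpha_i\beta_id_i)M .
\end{equation}
It is asserted there for $0<\rho<\min\{1,1/(\alpha_i\beta_id_i)\}$ and
\begin{subequations}\label{old}
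\begin{align}
\alpha_i&\le\frac{(1-\rho)\lo}{2\hi^2-(3+\rho)\lo\beta_id_i},\label{old:a}\\
\beta_i&\le\frac{\hi}{2d_i}.\label{old:b}
\end{align}
\end{subequations}
The $\hi$ in \eqref{old:b} should be $\lo$. Indeed, the estimate \cite[Eq.~(45a)]{su} is equivalent to $\beta_i\le\lo/(2d_i)$, and Example~1 shows that \eqref{old} as printed does not imply \eqref{goal}.

\subsection{Contraction of One Subsystem}

\textit{Theorem 1:} Let $\Theta_i$ be symmetric and satisfy \eqref{range}. If
\begin{equation}\label{new}
\alpha_i\le\frac{2}{\hi},\qquad\beta_i\le\frac{\lo}{2d_i},
\end{equation}
then $M\ge0$, and \eqref{goal} holds for every $0<\rho\le1$. Moreover, \eqref{old} with $0<\rho<1$ implies $\alpha_i\le2/\hi$, so the corrected conditions of \cite{su} imply \eqref{new}.

\textit{Proof.} Write $a=\alpha_i$, $b=\beta_id_i$ and $c=ab$. For $y=(e,g)$, complete the square in $E(y)=y^\T My$ in each variable:
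\begin{subequations}\label{sq}
\begin{align}
E(y)&=b\|e+ag\|^2+(1-c)\,a\|g\|^2\label{sq:1}\\
&=a\|g+be\|^2+(1-c)\,b\|e\|^2.\label{sq:2}
\end{align}
\end{subequations}
The update $y^+=\Xi y$ gives
\[
g^+=g+be,\qquad e^++ag^+=\big((1+c)I-a\Theta_i\big)e .
\]
Use \eqref{sq:1} for $y^+$ and \eqref{sq:2} for $y$. The terms in $g+be$ cancel, and a difference of squares remains:
\begin{align}
&E(y^+)-(1-c)E(y)\nonumber\\
&\quad=b\,\big\|\big((1+c)I-a\Theta_i\big)e\big\|^2-b\,\|(1-c)e\|^2\nonumber\\
&\quad=-c\,e^\T(\Theta_i-2bI)(2I-a\Theta_i)\,e .\label{identity}
\end{align}
Under \eqref{new}, the eigenvalues of $\Theta_i$ lie in $[2b,2/a]$, so \eqref{identity} is nonpositive. Also $c\le1$, so $E\ge0$ by \eqref{sq}. Hence $E(y^+)\le(1-c)E(y)\le(1-\rho c)E(y)$, which is \eqref{goal}.

Finally, if $b\le\hi/2$, the denominator in \eqref{old:a} is at least $2\lo\,\hi-(3+\rho)\lo\,\hi/2=(1-\rho)\lo\,\hi/2$. Thus \eqref{old} gives $a\le2/\hi$. $\hfill\blacksquare$

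\textit{Remark 2:} If $c<1$, then $M>0$ by \eqref{sq}, and Theorem~1 gives the rate $\sqrt{1-\alpha_i\beta_id_i}$. No smaller rate holds in this metric, since \eqref{identity} vanishes for $e=0$. Both \eqref{new} and the corrected conditions of \cite{su} allow $c=1$ only when $\lo=\hi=2b=2/a$. In that case $M$ is singular, but $\Xi^2=0$, so the two trajectories agree after two steps.

The identity \eqref{identity} holds for all step-sizes, so it also settles the cases outside \eqref{new}.

\textit{Corollary 1:} Let $\Theta_i$ be symmetric, $a=\alpha_i>0$, $b=\beta_id_i>0$ and $0<\rho\le1$. Then \eqref{goal} holds if and only if
\begin{equation}\label{test}
q(\theta):=(\theta-2b)(2-a\theta)+(1-\rho)(1-ab)b\ge0
\end{equation}
at every eigenvalue $\theta$ of $\Theta_i$. It holds for all $\Theta_i$ satisfying \eqref{range} if and only if $q(\lo)\ge0$ and $q(\hi)\ge0$.

\textit{Proof.} By \eqref{identity} and \eqref{sq:2},
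\begin{multline*}
(1-\rho c)E(y)-E(y^+)\\
=c\,e^\T q(\Theta_i)e+c(1-\rho)a\|g+be\|^2 .
\end{multline*}
The last term is nonnegative and vanishes for $g=-be$, which proves the first claim. The second follows because $q$ is concave. $\hfill\blacksquare$

When expanded, $c\,q(\Theta_i)$ is the Schur complement that is estimated term by term in \cite[Eq.~(43)]{su}.

\subsection{Convergence Analysis of the Network}

Theorem~1 does not compare a network trajectory with an equilibrium, because the neighbors' signals differ between the two. We therefore apply the two squares to the whole network.

By \eqref{pdgd:gamma}, the sum $\sum_i\gamma_i/\beta_i$ is conserved. Let $\lambda^*$ minimize the strongly convex function $\sum_i(\Psi_i(\lambda)+\lambda^\T\gamma_i^0)/\beta_i$, and put $\gamma_i^*=-\nabla\Psi_i(\lambda^*)$. The pairs $(\lambda^*,\gamma_i^*)$ form an equilibrium of \eqref{pdgd}, and
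\begin{equation}\label{conserved}
\textstyle\sum_i(\gamma_i^k-\gamma_i^*)/\beta_i=0\quad\text{for all }k .
\end{equation}
Let $\mathcal R$ be the space of stacked vectors whose $l$ blocks sum to zero, and let $\boldsymbol L=L\otimes I$. The matrix $\sqrt{\boldsymbol L}$ has range $\mathcal R$ and is invertible on $\mathcal R$. By \eqref{conserved}, there are unique $v$ and $w\in\mathcal R$ with
\[
\lambda_i-\lambda^*=\sqrt{\alpha_i\beta_i}\,v_i,\qquad
\gamma_i-\gamma_i^*=\beta_i(\sqrt{\boldsymbol L}\,w)_i .
\]
Set $C=\sqrt{\boldsymbol L}\,\diag(\sqrt{\alpha_i\beta_i}\,I)$ and $T=\diag(\alpha_i\Theta_i)$, where $\Theta_i$ belongs to the pair $\lambda_i,\lambda^*$ in \eqref{secant:psi}. Then \eqref{pdgd}, with all neighbors' terms included, becomes
\begin{equation}\label{net}
v^+=(I-T)v-C^\T w,\qquad w^+=w+Cv .
\end{equation}
The counterpart of $E$ is
\[
V(v,w)=\|v\|^2+2w^\T Cv+\|w\|^2,
\]
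and we write $V^k=V(v^k,w^k)$.

\textit{Theorem 2:} Suppose Assumptions~1 and~2 hold, and let the graph and the $h_i$ be as in Section~II-A. If, for every $i$,
\begin{equation}\label{netsteps}
\alpha_i\le\frac{2}{\hi+\beta_ih_i},\qquad\beta_i\le\frac{\lo}{2h_i},
\end{equation}
then $V\ge\frac13\max\{\|v\|^2,\|w\|^2\}$ and $V^{k+1}\le\tau^2V^k$, where
\begin{equation}\label{netrate}
\tau=\sqrt{1-\nu_2\min_i\alpha_i\beta_i}.
\end{equation}
Thus $(\lambda_i^k,\gamma_i^k)$ converges to $(\lambda^*,\gamma_i^*)$ with rate $\tau$, and
\begin{equation}\label{inputs}
\|u_i(\lambda_i^k)-u_i(\lambda^*)\|\le
\frac{\sqrt{3\alpha_i\beta_i\overline\zeta\,V^0}}{m_J}\,\tau^k .
\end{equation}

\textit{Proof.} The two completed squares are now
\begin{subequations}\label{nsq}
\begin{align}
V&=\|v+C^\T w\|^2+\|w\|^2-\|C^\T w\|^2\label{nsq:1}\\
&=\|w+Cv\|^2+\|v\|^2-\|Cv\|^2.\label{nsq:2}
\end{align}
\end{subequations}
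By \eqref{net}, $v^++C^\T w^+=Rv$ with $R=I-T+C^\T C$. Using \eqref{nsq:1} after the step and \eqref{nsq:2} before it, we get
\begin{equation}\label{compare}
\begin{aligned}
V^+&=\|Rv\|^2+\big(\|w^+\|^2-\|C^\T w^+\|^2\big),\\
V&=\big(\|v\|^2-\|Cv\|^2\big)+\|w^+\|^2 .
\end{aligned}
\end{equation}
We compare the two lines term by term. Since $w^+\in\mathcal R$,
\[
\|C^\T w^+\|^2\ge\min_i(\alpha_i\beta_i)\,\|\sqrt{\boldsymbol L}\,w^+\|^2\ge(1-\tau^2)\|w^+\|^2,
\]
which handles the second terms.

For the first terms, put $\Delta=\diag(\alpha_i\beta_ih_iI)$ and $S=I-\Delta$. By \eqref{graph}, \eqref{range} and \eqref{netsteps},
\[
0\le C^\T C\le\Delta,\qquad 2\Delta\le T\le2I-\Delta,
\]
and $\Delta\ge(1-\tau^2)I$. Hence $-S\le R\le S$ and $\frac13I\le S\le\tau^2I$. We may therefore write $R=S^{1/2}US^{1/2}$ with $\|U\|\le1$, so
\[
\|Rv\|^2\le\tau^2\,v^\T Sv\le\tau^2\big(\|v\|^2-\|Cv\|^2\big).
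\]
Now \eqref{compare} gives $V^+\le\tau^2V$. The lower bound on $V$ follows from \eqref{nsq} and $\|C\|^2\le\|\Delta\|\le\frac23$. Together with \eqref{secant:u}, these bounds give \eqref{inputs}. $\hfill\blacksquare$

\textit{Remark 3:} With $h_i=2d_i$, the conditions \eqref{netsteps} involve the graph only through the node's own degree. They follow from \eqref{old:a} with $0<\rho<1$ and $\beta_i\le\lo/(4d_i)$, because the denominator in \eqref{old:a} is then at least $\hi^2$, so that $\alpha_i\le1/\hi$. For common step-sizes satisfying \eqref{netsteps}, the rate \eqref{netrate} is at least as good as the rate $\sqrt{1-\rho\alpha\beta d_i}$ of \cite{su} whenever $\rho d_i\le\nu_2$. On the four-node cycle used in \cite{su}, this holds for every $\rho\le1$.

With $h_i=\nu_l$, the conditions \eqref{netsteps} contain the range $\alpha<1/\hi$, $\beta\le\lo/(2\nu_l)$ that \cite[Corollary~1]{alghunaim} gives for this problem. After their change of variable, \eqref{compare} is the cancellation behind \cite[Eqs.~(12)--(14)]{alghunaim}. There $\|Cv\|^2$ is bounded by a multiple of $\|v\|^2$, whereas here it stays in the metric.

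\textit{Remark 4:} Let the $\beta_i$ be equal and $\sum_i\gamma_i^0=0$. Then $\sum_i\nabla\Psi_i(\lambda^*)=0$, so the inputs $u_i^*=u_i(\lambda^*)$ satisfy
\[
\nabla J_i(u_i^*)+G_i^\T\lambda^*=0,\qquad\textstyle\sum_i(G_iu_i^*-r_i)=0 .
\]
These are the optimality conditions used in \cite[Eq.~(24)]{su}. They show that the $u_i^*$ solve \eqref{dmpc}, provided that $\lambda^*\ge0$ and $u_i^*\in\mathcal U_i$. The $\alpha_i$ do not affect the limit, but unequal $\beta_i$ generally do.

\section{Numerical Examples}

Take $G_i=I$, $r_i=0$ and $J_i(u)=\frac12u^\T\Theta^{-1}u$ with a constant $\Theta>0$. Use common step-sizes $\alpha,\beta$ and $\sum_i\gamma_i^0=0$. Then $\Theta_i=\Theta$, the equilibrium is the origin, and \eqref{pdgd} is linear. Each eigenvalue $\theta$ of $\Theta$ and each eigenvalue $\nu>0$ of $L$ give an invariant mode with matrix
\begin{equation}\label{mode}
\begin{bmatrix}1-\alpha\theta&-\alpha\\ \beta\nu&1\end{bmatrix}.
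\end{equation}
The modes of $\Xi$ have the same form with $d_i$ in place of $\nu$.

\textit{Example 1 (the printed bound fails):} Join two nodes by a unit edge, so that $d_i=1$ and $\nu_2=2$. Let $\Theta=\diag(1,4)$, $\lo=1$ and $\hi=4$. The values $\rho=1/2$, $\beta=2$ and $\alpha=1/50$ satisfy \eqref{old}. For $\theta=1$, the determinant of \eqref{mode} is $51/50$ for the subsystem and $53/50$ for the network. Both are unstable, so neither contracts in any metric.

\textit{Example 2 (subsystem contraction is not enough):} On the same graph, let $\Theta=\lo=\hi=1$, $\alpha=1$ and $\beta=1/2$. The corrected conditions of \cite{su} hold for every $\rho\in(0,1)$, and each subsystem contracts by Theorem~1. The network mode, however, has characteristic polynomial $s^2-s+1$. Its nonzero orbits have period six and do not converge. For $\beta=1/4$, Theorem~2 applies with $\tau=1/\sqrt2$. The polynomial is then $s^2-s+1/2$, so this rate is attained.

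\textit{Example 3 (the degree cannot determine the network rate):} Let $\Theta=1$ on the cycle with $l$ nodes and unit weights. Fix any $\alpha,\beta,\rho>0$ with $2\rho\alpha\beta<1$. Here $d_i=2$, while $\nu_2=2-2\cos(2\pi/l)$ tends to $0$ as $l\to\infty$. The mode $\nu_2$ has the eigenvalue
\[
1-\tfrac12\Big(\alpha-\sqrt{\alpha^2-4\alpha\beta\nu_2}\Big),
\]
which tends to $1$. For large $l$ it exceeds $\sqrt{1-\rho\alpha\beta d_i}$. Hence no step-size bounds depending only on $\lo$, $\hi$, $\rho$ and the degrees can guarantee the rate of \cite{su} for all networks.

\section{Conclusion}

Two completions of the square reduce the subsystem contraction inequality of \cite{su} to the sign of $(\theta-2\beta_id_i)(2-\alpha_i\theta)$. This proves the inequality under the corrected step-size bound, with the best rate its metric allows. For smooth strongly convex costs and coupling matrices of full row rank, the same squares give exponential convergence of the unprojected PDGD on a connected undirected network under \eqref{netsteps}. The examples show that, for the network, the original step-size bound and the original rate both have to change.

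\end{document}
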